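# The generalized eigenvalues of a complex Gaussian Hankel pencil and the inverse temperature β = 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized eigenvalues of a pencil of $p\times p$ Hankel matrices built from complex Gaussian white noise are studied as $p\to\infty$. Those outside the unit circle are reflected into the disc. The logarithm of the resulting characteristic polynomial is proved to have asymptotically the moments of a log-correlated Gaussian field, down to distance $p^{-1+\alpha}$ from the circle for any fixed $\alpha>0$. The covariance is that of the circular $\beta$-ensemble with $\beta=8$. The integral means and the maximum on the circle also have the growth exponents of that ensemble. A central limit theorem for a kernel density estimator follows.

## Introduction

In the complex exponentials approximation problem one observes $2p$ noisy samples $d_0,\dots,d_{2p-1}$ of a sum of exponentials. The exponentials are estimated from the generalized eigenvalues $\xi_1,\dots,\xi_p$ of the pencil formed by $U_1=(d_{i+j+1})$ and $U_0=(d_{i+j})$, $0\le i,j<p$. These are the zeros of the Prony polynomial
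$$Q(z)=\det(z-U_0^{-1}U_1),$$
and the poles of a Padé approximant of $\sum d_kz^{-k-1}$. For large $p$ almost all of them are produced by the noise.

Barone [4] estimates their one-point density, called the condensed density, by a kernel method. The pure-noise density appears there as the stationary state of a diffusion. His starting formula [4, Lemma 1.4] contains the factor
$$\prod_{i<j}|\xi_i-\xi_j|^8,$$
which is the interaction of a logarithmic gas at inverse temperature $\beta=8$. However, the other factors couple all the eigenvalues and are singular when two of them merge. It is therefore not evident that the exponent has a statistical meaning.

The aim of this paper is to prove that it has one. Unless stated otherwise, the $d_k$ are independent standard complex Gaussian variables. Put $\xi^*=\xi$ if $|\xi|\le1$ and $\xi^*=1/\bar\xi$ otherwise, and define
$$S(z)=\prod_j(1-\overline{\xi_j^*}z),\qquad \mathfrak M=\prod_j\max(1,|\xi_j|),\qquad X(z)=\sum_{k\ge1}\frac{\gamma_k}{\sqrt k}z^k ,$$
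where the $\gamma_k$ are independent standard complex Gaussians. On the unit circle $|S|=|Q|/\mathfrak M$. We prove the following.

* For fixed $\alpha>0$, the mixed moments of $\log|S(z)|$ agree with those of $\frac12\operatorname{Re}X(z)$ up to a negative power of $p$, uniformly for $1-|z|\ge p^{-1+\alpha}$ (Theorem 6.1).
* In probability, the mean of $|S|^{2s}$ on the circle is $p^{s^2/4+o(1)}$ for $0<s\le2$ and $p^{s-1+o(1)}$ for $s\ge2$. The maximum of $|S|$ there is $p^{1/2+o(1)}$ (Theorem 6.3).

For the circular $\beta$-ensemble the limit field is $\sqrt{2/\beta}\,X$, the maximum is $p^{\sqrt{2/\beta}+o(1)}$, and the change of regime occurs at $s=\sqrt{\beta/2}$ [2, 9, 12, 15, 18]. Each of the three comparisons gives $\beta=8$. No claim is made about spacings at scale $1/p$, or about real or non-Gaussian noise.

Earlier work on the pencil concerns its one-point density [3, 5] and numerical laws for the poles near the circle [6]. Clustering estimates for Padé approximants of random series are given in [11]. Polynomials that locate noise-induced pole-zero pairs go back to [13]. Multifractal eigenvectors of Hermitian random Hankel matrices were observed numerically in [7]. We know of no earlier Gaussian limit theorem for the pencil as $p\to\infty$.

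Several known ideas enter the proof:

* averaging over a rank-one perturbation [1];
* changes of variables in a Coulomb gas [16, 19];
* the Bergman kernel as the law of outlying particles [8, 20];
* differential identities for determinants with singular weights [10];
* the multiscale second moment method [2, 17].

The main new steps are a randomization of the noise spectrum, which makes part of the configuration nearly determinantal, and a mass inequality with auxiliary nodes, which identifies its kernel.

Section 1 gives a joint density of poles and zeros. Section 2 shows that the noise spectrum can be changed, and Section 3 randomizes it. Section 4 obtains Gaussian moments inside the disc. Section 5 treats the layer next to the circle. Section 6 states the main theorems. Most proofs are in the Appendix.

**Conventions.** We write $\mathbb D$ for the unit disc, $\mathbb T$ for its boundary, $dy$ for normalized arc length and $dA$ for area. The Vandermonde product is $\Delta$, the polynomials of degree $<n$ form $\mathcal P_n$, and $b_a(z)=(z-a)/(1-\bar az)$.

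An event holds *w.h.p.* if it fails with probability $O(p^{-c})$ for some $c>0$. It holds *w.o.p.* if this is true for every $c$, and we then write $O(p^{-\infty})$. The notation $Y\prec t$ means that $|Y|\le p^\tau t$ w.o.p. for every $\tau>0$.

A variable is *tame* if $\|Y\|_{L^q}\le C_q\log p$ for all $q$. This implies $Y\prec1$ and is preserved by deterministic averages. Suppose the $Y_z$ are uniformly tame and $Y_z\le0$ w.h.p., uniformly off a set of $\mu$-measure $O(p^{-c})$, where $\mu$ is a deterministic probability measure. Then $\int Y_z\,d\mu\le1$ w.h.p., by Markov's inequality for $\int Y_z^+d\mu$. We call this *averaging*.

## 1. The joint density of poles and zeros

Take distinct nodes $x_1,\dots,x_M$, weights $w_j\in\mathbb C$ and $0\le p<M$. Put $\Omega=\prod(z-x_j)$. For almost every $w$ there is a unique monic $Q$ of degree $p$ with $\sum w_jQ(x_j)f(x_j)=0$ for all $f\in\mathcal P_p$. Define
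$$R(z)=\sum_j\frac{w_jQ(x_j)}{z-x_j}=\frac{hP(z)}{\Omega(z)},\qquad m=\frac RQ,\qquad F=QR,$$
where $P$ is monic of degree $M-1-p$. Orthogonality gives
$$f(z)R(z)=\sum_j\frac{w_jQ(x_j)f(x_j)}{z-x_j},\qquad \deg f\le p.\tag{1.1}$$
We call $F$ the *Froissart function* and its zeros $z_1,\dots,z_{M-1}$ *particles*. A particle has sign $e_i=1$ if it is a zero of $P$, and $e_i=-1$ if it is a zero of $Q$.

**Lemma 1.1.** *The map from $w$ to $h$ and the unordered signed particles is a bijection up to null sets, and*
$$\prod_j\frac{dA(w_j)}{|w_j|^2}=\frac{|\Delta(x)\Delta(z)|^2}{\prod_i|\Omega(z_i)|^2}\,\frac{dA(h)}{|h|^2}\prod_i dA(z_i).\tag{1.2}$$
*For fixed $z$, $m(z)$ is a Möbius function of each $w_j$, and*
$$\frac{\partial m(z)}{\partial w_j}=\frac{Q(x_j)^2}{(z-x_j)Q(z)^2}.\tag{1.3}$$

*Proof.* We have $w_j=hP(x_j)/(Q(x_j)\Omega'(x_j))$. Conversely, these weights make $Q$ orthogonal, because $hP/\Omega=O(z^{-p-1})$. The Jacobian matrix of $(\log w_j)$ in $(\log h,z_i)$ has a column of ones and columns $\mp1/(x_j-z_i)$. Cauchy's determinant gives (1.2).

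By Heine's formulas, $m(z)$ is the ratio of
$$\sum_{|A|=p+1}\Delta(x_A)^2\prod_{j\in A}\frac{w_j}{z-x_j}\quad\text{to}\quad\sum_{|A|=p}\Delta(x_A)^2\prod_{j\in A}w_j(z-x_j),$$
and both are affine in each weight. Finally, differentiate $m(z)=\sum w_j(Q(x_j)/Q(z))^2/(z-x_j)$. The variation of $Q(x)/Q(z)$ vanishes at $x=z$, so it contributes nothing by orthogonality. ∎

From now on $M=4p$ and $w_j=\sigma_jg_j$, with independent standard complex Gaussians $g_j$. By Lemma 1.1, $\partial\log m(z)/\partial g_j$ is a difference of at most two terms $1/(g_j-c)$, with $c$ independent of $g_j$. Therefore
$$\mathbb P\left(\frac{\sigma_j|Q(x_j)|^2}{|z-x_j|\,|F(z)|}>t\right)\le\frac8{t^2}.\tag{1.4}$$

In the *white model* the nodes are the $M$-th roots of unity and $\sigma_j=M^{-1/2}$. Any $M$ consecutive moments $d_k=\sum w_jx_j^k$ are then independent standard Gaussians, so $Q$ is the Prony polynomial. The law of its zeros is rotation invariant.

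Fix a small $\varepsilon>0$ and call $a$ *deep* if $1-|a|\ge p^{-1+\varepsilon}$. Fix powers $\lambda=p^{-\delta}$ and $B$ of $p$ with
$$1/\lambda\le B\le p^{\varepsilon/C_0},$$
where $\delta>0$ and $C_0$ is a large absolute constant. Let $\rho_0$ be a smooth radial probability density supported in $1-2\lambda\le|\zeta|\le1-\lambda$, of size $O(1/\lambda)$ and with gradient $O(1/\lambda^2)$. Let $\rho_a$ be its image under $b_a^{-1}$. Our basic observable is
$$I(a)=\int\log|F|\,d\rho_a .$$
With $\mathfrak g(\zeta)=\int\log^+|u/\zeta|\,d\rho_0(u)$, Jensen's formula gives
$$\begin{aligned}N(a)&:=I(a)-\log|F(a)|=\sum_i\mathfrak g(b_a(z_i)),\\ T(a)&:=\int\log|m|\,d\rho_a-\log|m(a)|=\sum_ie_i\,\mathfrak g(b_a(z_i)).\end{aligned}\tag{1.5}$$

A *colour* at a deep point $a$ is a function $\phi=\operatorname{Re}\Phi\circ b_a$, where $\Phi$ is holomorphic and bounded by $B$ on $|\zeta|\le1+1/B$. A model is *regular* if its nodes lie on $\mathbb T$ with gaps within one percent of $2\pi/M$, and $\sigma_j$ is within a factor $2$ of $M^{-1/2}e^{\phi(x_j)}$ for a colour $\phi$. Put
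$$v=\max_j\sigma_j|Q(x_j)|^2,\qquad \mathfrak d(z)=\min(1,\min_j|z-x_j|).$$

**Lemma 1.2.** *The following hold uniformly over regular models.*

(i) *For $|z|\le1$, the variables $\log(|Q(z)|^2e^{\phi(z)}/v)$ and $\log(|R(z)|^2e^{-\phi(z)}/v)$ have $L^q$ norms at most $C_q(\log p+|\log\mathfrak d(z)|)$. For $|z|>1$ the same holds with $z^{-p}Q$, $z^{p+1}R$ and $\phi(1/\bar z)$. Also $|F|\le p^Cv/\mathfrak d$ throughout $\mathbb D$, w.o.p.*

(ii) *For every deep $a'$ and real $s$, $\mathbb E\,e^{s(I(a')-\log v)}\le p^{C_s}$.*

Every measure over which we average below satisfies $\int\log^2\mathfrak d=O(\log^2p)$. Thus the term $|\log\mathfrak d|$ does not affect tameness or averaging.

Sharper estimates hold near a node $x$. Put $L=p^{2\varepsilon}$, fix any $D\ge1$, and define
$$\mathcal R(x)=\{|z|\le1:\ |z-x|\le L/p,\ \mathfrak d(z)\ge1/(Lp)\},$$
$$Q^\sharp(x)=\max_{|x_j-x|\le2L^2/p}|Q(x_j)|+p^{-D}\|Q\|_\infty .$$
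Sup norms are taken on $\mathbb T$.

**Lemma 1.3.** *In the white model, w.o.p.,*
$$|Q(z)|+p^{-1/2}|R(z)|\le L^4Q^\sharp(x)\tag{1.6}$$
*for all nodes $x$ and all $z\in\mathcal R(x)$. The bound on $Q$ does not need the condition on $\mathfrak d$. For each $z\in\mathcal R(x)$, w.h.p. both $p^{-1/2}|m(z)|$ and $|Q(z)/Q(x)|$ lie in $[L^{-C},L^C]$, with $C$ absolute.*

## 2. The change of the noise spectrum

For a colour $\phi$ at $a$, let $\mathbb P_\phi$ be the model with the roots of unity as nodes and $\sigma_j=M^{-1/2}e^{\phi(x_j)}$. Thus $\mathbb P_0$ is the white model. Fix a node $x$ and $u\in\mathbb T$, and put
$$J(x)=\log|Q(x)|^2+\phi(x)+\tfrac12\log p,\qquad \dot I=\frac d{dt}I\big(b_a^{-1}(tu)\big)\Big|_{t=0}.$$
The variable $\dot I$ is tame, being an integral of $\log|F/v|$ against a signed measure of bounded variation. Given a fixed number of deep points $a_i$, let $\mathbf Y$ be the vector with entries
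$$I(a_i)-I(a),\qquad J(x)-I(a),\qquad \dot I,\qquad N(a),\qquad T(a).$$

**Lemma 2.1.** *Let $\mathcal E$ be a Borel set and $\mathcal E'$ its $p^{-\varepsilon/4}$-neighbourhood. Uniformly in these data,*
$$\mathbb P_\phi(\mathbf Y\in\mathcal E)\le(1+p^{-\varepsilon/4})\,\mathbb P_0(\mathbf Y\in\mathcal E')+O(p^{-\infty}).$$
*The same holds with $\phi$ and $0$ interchanged.*

The error is multiplicative, so the lemma also applies to polynomially rare events.

## 3. The conditional law of the inner particles

Fix a deep point $a$ and use the coordinate $\zeta=b_a(z)$. Take nodes $\hat x_j=b_a(x_j)$ and weights $\hat w_j=w_j(1+\bar a\hat x_j)^{1-2p}$. The corresponding function $\hat m$ satisfies
$$\hat m\,d\zeta=(1+\bar a\zeta)^{1-2p}m\,dz,$$
because the right side has the required residues, $p$ further poles, and the required order at infinity. The particles are therefore $\zeta_i=b_a(z_i)$.

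Let $K$ be a small power of $p$, and put $B=K^{13}$ and $\Lambda=K^{1/20}$. Randomize the spectrum by taking
$$\Phi(\zeta)=K^8\sum_{l\ge1}(1-K^{-2}/2)^l\gamma_l\zeta^l .$$
This defines a colour whenever $|\gamma_l|\le3l\log p$ for all $l$. Denote the mixture of the $\mathbb P_\phi$ by $\bar{\mathbb P}$.

Let $\mathcal D$ be the disc $|\zeta|<r_0=1-K^{-2}$. Call the particles $\zeta_1,\dots,\zeta_n$ in it *inner*. The *outer data* $\Xi$ consist of $\hat h$, the other signed particles, and
$$\Phi_0(\zeta)=\Phi(\zeta)-\sum_{i\le n}e_i\log(1-\bar\zeta_i\zeta).$$
They determine $n$, the number of inner minus signs, and
$$W(\zeta)=\frac{\prod_{i>n}(\zeta-\zeta_i)}{\prod_j(\zeta-\hat x_j)},\qquad \mathcal H=W\mathcal P_n .$$
Comparing zeros and poles gives
$$F=\text{const}\cdot(1+\bar a\zeta)\,W(\zeta)\prod_{i\le n}(\zeta-\zeta_i).\tag{3.1}$$
Call $\Xi$ *tempered* if $n\le\Lambda K^2$ and the coordinates $\gamma_l^0$ of $\Phi_0$ satisfy $|\gamma_l^0|\le2l\log p$.

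**Lemma 3.1.** *Under $\bar{\mathbb P}$, $\Xi$ is tempered w.o.p. On tempered $\Xi$, each vector of inner signs with the required number of minus signs carries the measure*
$$(1+O(K^{-2}))\ \mu_{\rm out}(d\Xi)\ \frac1{n!}|\Delta(\zeta_1,\dots,\zeta_n)|^2\prod_{i\le n}|W(\zeta_i)|^2dA(\zeta_i).\tag{3.2}$$
*The measure $\mu_{\rm out}$ is unchanged if the weights $\hat w$ are used with another degree in place of $p$.*

Up to the error factor, the inner particles thus form the determinantal process of the subspace $\mathcal H$ of the Bergman space $A^2(\mathcal D)$. For a projection process with kernel $\mathsf k$ we use the standard facts [14]
$$\mathbb E\sum f(\zeta_i)=\int f\,\mathsf k(\zeta,\zeta),\qquad \mathbb E\,e^{\sum f(\zeta_i)}\le\exp\int(e^f-1)\,\mathsf k(\zeta,\zeta).\tag{3.3}$$
The second is used for $f\ge0$ and follows from the Fredholm determinant formula. In our case
$$\mathsf k(\zeta,\zeta)\le\mathsf k_{\mathcal D}(\zeta):=\frac{r_0^2}{\pi(r_0^2-|\zeta|^2)^2}.$$

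So far nothing prevents $n=0$. The next two lemmas show that $\mathcal H$ is large. Let $\Pi^\perp$ be the projection of $A^2(\mathcal D)$ onto $\mathcal H^\perp$, and let $\mathsf e_l=\zeta^l/\|\zeta^l\|$.

**Lemma 3.2.** *Under $\bar{\mathbb P}$, w.o.p., $\sum_{0\le l\le K}\|\Pi^\perp\mathsf e_l\|^2\le K^{3/5}$. In particular $n\ge K/2$.*

**Lemma 3.3.** *Let $H(\zeta)=\prod_{i\le\nu}(1-\bar c_i\zeta)^{s_i/2}$, with $|c_i|\le1$ and real $|s_i|\le s_*$. Let $K=\lambda^{-C_*}$, with $C_*=C_*(\nu,s_*)$ large. Under $\bar{\mathbb P}$, w.o.p. the reproducing kernel of $H\mathcal H$ in $L^2(\mathcal D)$ satisfies*
$$\mathsf k(\zeta,\zeta)=\frac{1+O(\lambda)}{\pi(1-|\zeta|^2)^2},\qquad|\zeta|\le1-\lambda .$$

## 4. The Gaussian moments of the Froissart function

These lemmas give a differential identity for exponential moments of $I$ when one point is moved. Integrating it yields the following result. Put
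$$\mathcal X(a)=\operatorname{Re}X(a)-\tfrac12\log(1-|a|^2).$$

**Theorem 4.1.** *Fix $\varepsilon,\nu,s_*$, and then a sufficiently small $\delta>0$. In the white model:*

(i) *Uniformly over deep points $a_1,\dots,a_\nu$ and real $|s_i|\le s_*$ with $\sum s_i=0$,*
$$\mathbb E\,e^{\sum s_iI(a_i)}=(1+O(p^{-c}))\ \mathbb E\,e^{\sum s_i\mathcal X(a_i)}.$$

(ii) *For $0<s<2$ and every node $x$, $\ \mathbb E\big(|Q(x)|^2e^{-I(0)}\big)^s\le C_s\,p^{s^2/4+2\varepsilon}$.*

## 5. The layer next to the unit circle

Theorem 4.1 concerns $F$ inside the disc, whereas $S$ is determined by $|Q|$ on the circle. We connect them by showing that their difference depends essentially on nearby weights only. Both lemmas concern the white model.

**Lemma 5.1.** *Fix $\varepsilon,\tau>0$. Uniformly for $y\in\mathbb T$ and for $|z|\le2$ with $\big||z|-1\big|\ge p^{-1+\varepsilon}$, w.h.p. the quantities*
$$p^{-1/2}\max(1,|z|)^{2p}|m(z)|,\qquad \big||z|-1\big|^{1/2}\frac{|F(z)|}{\mathfrak M^2},\qquad\frac{|Q(y)|}{\mathfrak M}$$
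*lie in $[p^{-\tau},p^\tau]$. For small $\delta$ and deep $a$, also $0\le N(a)\le C\delta\log p$ w.h.p., with $C$ absolute.*

**Lemma 5.2.** *Fix $0<\alpha<1/2$, and then a sufficiently small $\varepsilon$. Let $r=1-p^{-1+\varepsilon}$ and let $\mathsf P_z$ be the Poisson kernel. For each $q<\infty$ there is $c>0$ such that, uniformly for $1-|z|\ge p^{-1+2\alpha}$,*
$$\Big\|\log|S(z)|^2-\int(\mathsf P_z(y)-1)\,I(ry)\,dy\Big\|_{L^q}=O(p^{-c}).$$

## 6. The fluctuations of the generalized eigenvalues

**Theorem 6.1.** *Let the $d_k$ be independent standard complex Gaussians. For every $\alpha>0$ and $\nu\ge1$ there is $c>0$ such that, uniformly for $1-|z_i|\ge p^{-1+\alpha}$,*
$$\mathbb E\prod_{i=1}^\nu\log|S(z_i)|=\mathbb E\prod_{i=1}^\nu\tfrac12\operatorname{Re}X(z_i)+O(p^{-c}).$$

Start a Brownian motion at a uniformly chosen eigenvalue and stop it on $\mathbb T$. Smoothing its exit law by the Poisson kernel with bandwidth $1-r$ gives the angular density estimator
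$$\hat h_r(\theta)=\frac1{2\pi p}\sum_j\operatorname{Re}\frac{1+\overline{\xi_j^*}re^{i\theta}}{1-\overline{\xi_j^*}re^{i\theta}} .$$

**Corollary 6.2.** *Under the same assumption, jointly for finitely many $k\ge1$,*
$$\sum_j(\xi_j^*)^k\ \Longrightarrow\ \tfrac12\sqrt k\,\gamma_k .$$
*If $0<r=r_p\le1-p^{-1+\alpha}$ for a fixed $\alpha>0$, then*
$$p\,\frac{1-r^2}{r}\,\big(2\pi\hat h_r(\theta)-1\big)\ \Longrightarrow\ \mathcal N(0,\tfrac12).$$
*All moments converge as well.*

*Proof.* The power sums are fixed multiples of the Fourier coefficients of $\log|S|$ on $|z|=1/2$. Also $2\pi\hat h_r-1=-(r/p)\,\partial_r\log|S|^2$. By harmonicity, $(1-r)\partial_r\log|S|$ is an average of $\log|S|$ against a bounded kernel on a circle of radius $(1-r)/2$. Integrate Theorem 6.1 and use $\operatorname{Var}\partial_r\operatorname{Re}X=\frac12(1-r^2)^{-2}$. ∎

For small bandwidth, the standard deviation of the estimator is thus of order $1/(p(1-r))$. For $p$ independent points on the circle it would be the square root of this quantity.

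**Theorem 6.3.** *Under the same assumption, for each fixed $s>0$, in probability,*
$$\frac{\log\int|S(y)|^{2s}dy}{\log p}\to\begin{cases}s^2/4,&s\le2,\\ s-1,&s\ge2,\end{cases}\qquad \frac{\log\|S\|_\infty}{\log p}\to\frac12,\qquad\frac{\log\mathfrak M}{\log p}\to\frac14 .$$
*These limits persist if a fixed square-summable signal, such as a finite sum of damped exponentials, is added to the noise.*

In particular, the coefficient vector of the monic Prony polynomial has Euclidean norm $p^{3/8+o(1)}$.

## Appendix

### Proof of Lemma 1.2

(i) The function $\Phi\circ b_a$ is holomorphic and bounded by $B$ for $|z|\le1+c(1-|a|)/B$. Hence the Taylor polynomials $E_\pm$ of degree $\lfloor p/10\rfloor$ of $\exp(\pm\Phi\circ b_a/2)$ satisfy $|E_\pm|\asymp e^{\pm\phi/2}$ on $\overline{\mathbb D}$.

By Bernstein's inequality, a polynomial of degree at most $1.2p$ has sup norm at most $C$ times its maximum over the nodes. Apply this sampling inequality to $QE_+$, and apply (1.1) to $f=E_-$. On $\overline{\mathbb D}$ this gives
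$$|Q|^2e^\phi\le Cpv,\qquad|R|^2e^{-\phi}\le Cv\Big(\sum|g_j|\Big)^2\mathfrak d^{-2}.\tag{A.1}$$
Outside the disc use $\overline{E_\pm(1/\bar z)}$, with $f=z^p\overline{E_-(1/\bar z)}$.

By (1.4), the ratio $v/((1+|z|)|F(z)|)$ exceeds $t$ with probability at most $8M/t^2$. This lower bound on the product $QR$, with the upper bounds on both factors, proves (i).

(ii) For $s\ge0$ use (A.1). For negative exponents fix an integer $k$, nodes $x_{j_1},\dots,x_{j_k}$, and points $u_1,\dots,u_k$ in the support of $\rho_{a'}$. Let $\mathcal J=\det(\partial\log m(u_l)/\partial g_{j_i})$.

Given the other weights, the equations $m(u_l)=c_l$ are multi-affine, so they have at most $k^k$ isolated solutions. The area formula gives
$$\mathbb E\Big[|\mathcal J|^2\prod_l(1+\log^2|m(u_l)|)^{-1}\Big]\le C_k .$$
By (i) and Cauchy–Schwarz, $\mathbb E|\mathcal J|\le p^{C_k}$. By (1.3) and Cauchy's determinant,
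$$|\mathcal J|\ge p^{-C_k}|\Delta(u)|\prod_i\frac{\sigma_{j_i}|Q(x_{j_i})|^2}{|F(u_i)|}.$$

There are always $k$ nodes with $\sigma_j|Q(x_j)|^2\ge p^{-C_k}v$. Indeed, multiply $QE_+$ by the polynomial vanishing at the $k-1$ nodes with the largest values. Then use the sampling inequality and the bound $\|f\|_\infty\le2p\|(z-x_j)f\|_\infty$ for $\deg f<2p$.

Summing over the choices of nodes gives $\mathbb E\,|\Delta(u)|\prod_l(v/|F(u_l)|)\le p^{C_k}$. Integrate against $\rho_{a'}^{\otimes k}$ and apply Jensen's inequality. Since $\int\log|\Delta|\,d\rho_{a'}^{\otimes k}\ge-C_k\log p$, this proves (ii) for $s=-k$, and hence for all $s<0$. ∎

### Proof of Lemma 1.3

Write $z=|z|e^{i\theta}$ and $n=\lfloor p/L\rfloor$. For a large fixed integer $k$ put
$$f(u)=\Big(\sum_{l<n}(ue^{-i\theta})^l\Big/\sum_{l<n}|z|^l\Big)^k .$$
Then $f(z)=1$, $\deg f\le p$, and $|f(u)|\le C_k(1+n|u-e^{i\theta}|)^{-k}$ on $\mathbb T$. Interpolation at the roots of unity gives $|Q(z)|\le\sum_j|Qf|(x_j)$. This sum is at most $CL^2Q^\sharp(x)$ when $k$ is large. Equation (1.1) and the bound $\max|w_j|\le p^{-1/2}\log p$ then give (1.6).

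Apply (1.4) with $t=L^2$ to the $O(L^2)$ nearby nodes, and with $t=p$ to all nodes. W.h.p. this gives $Q^\sharp(x)^2\le CL^4p^{-1/2}|F(z)|$. Together with (1.6), it puts both $|Q(z)|$ and $p^{-1/2}|R(z)|$ between $L^{-9}Q^\sharp(x)$ and $L^4Q^\sharp(x)$.

This proves the claim on $m$, and compares the values of $|Q|$ at any two points of $\mathcal R(x)$. By rotation invariance, the comparison of $xe^{i\pi/2M}$ with $xe^{i\pi/M}$ also compares $x$ with $xe^{i\pi/2M}$. ∎

### Proof of Lemma 2.1

Put $\eta=1-|a|$ and $\zeta=b_a(z)$. Let $\theta$ denote any quantity $B^C/(p\eta)$ with $C$ absolute. We move all nodes and particles by a flow, and then restore the nodes by a quadrature argument.

**The flow.** On $\mathbb T$ put $\psi=-\operatorname{Im}\Phi\circ b_a+\text{const}$, with $\psi(x)=0$. It extends holomorphically to the annulus $||\zeta|-1|\le1/(2B)$. Let $\vartheta$ be a smooth cutoff supported there and equal to $1$ on $||\zeta|-1|\le1/(4B)$.

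Let $\chi_t$, $0\le t\le1$, be the flow of $V(z)=ip^{-1}z\psi\vartheta$. It preserves $\mathbb T$, and fixes $x$ and all points with $|\zeta|\le1-\lambda$. *Model $t$* has nodes $\chi_t(x_j)$ and variances
$$\sigma_j(t)^2=M^{-1}|\chi_t'(x_j)|\,e^{2t\phi(\chi_t(x_j))}.$$
It is regular.

Put $\varkappa(z,z')=\operatorname{Re}\frac{V(z)-V(z')}{z-z'}$ and $\varkappa(z,z)=\frac12\operatorname{div}V$. In the coordinate $\zeta$ the field is $\hat V=ip^{-1}\psi\vartheta\,(\zeta+a)(1+\bar a\zeta)/(1-|a|^2)$, and
$$\varkappa=\operatorname{Re}\left[\frac{\hat V(\zeta)-\hat V(\zeta')}{\zeta-\zeta'}-\frac{\bar a\hat V(\zeta)}{1+\bar a\zeta}-\frac{\bar a\hat V(\zeta')}{1+\bar a\zeta'}\right].$$
Thus $|\varkappa|\le\theta$ everywhere. Its derivatives of order at most four in $(\zeta,\zeta')$ are bounded by $\theta$ when one point lies in $\mathcal A=\{||\zeta|-1|\le1/(8B)\}$.

Expanding $\psi$ in a Fourier series, and using that $\psi+i\phi$ extends holomorphically to $\mathbb D$, gives
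$$-2p\int\varkappa(z,y)\,dy=\phi(z)-\phi(0),\qquad z\in\mathbb T.\tag{A.2}$$

**Discrepancy bounds.** In model $t$, let $\omega$ be the counting measure of the particles minus that of the nodes. Let $\omega'$ be the counting measure of the zeros of $Q$ minus $p\,dy$. Their potentials are $\log|F|$ and $\log|Q|-p\log^+|z|$.

By Lemma 1.2(i), both measures have norm $\prec B$ as functionals on $C^2$ of the $\zeta$-sphere. In particular, the number of particles with $||\zeta|-1|\ge1/(16B)$ is $\prec B^C$. Split the measures by a cutoff supported in $\mathcal A$. Use the smoothness of $\varkappa$ on one part and its boundedness on the other. We obtain
$$\sup_z\Big|\int\varkappa(z,\cdot)\,d\omega\Big|+\Big|\iint\varkappa\,d\omega\,d\omega\Big|+\Big|\int\varkappa(z,z)\,d\omega\Big|\prec\theta .\tag{A.3}$$
In the same way, the function
$$E_t(z)=\int\varkappa(z,\cdot)\,d(\omega-2\omega')+\tfrac12\varkappa(z,z)-t\,\partial_V\phi(z),\qquad z\in\mathbb T,$$
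has $C^1$ norm $\prec\theta$ in the coordinate $\zeta$.

**The change of density.** Move the particles by $\chi_t$, and move $h$ according to
$$\tfrac d{dt}\log h=\phi(0)-E_t(x_*),\qquad x_*=-a/|a|,$$
with $x_*=-1$ if $a=0$. The right side does not depend on $h$, so $dA(h)/|h|^2$ is preserved. The formula for $w_j$ in the proof of Lemma 1.1, together with (A.2), gives
$$\tfrac d{dt}\log|g_j|=E_t(\chi_t(x_j))-E_t(x_*).$$

Let $\mathbb Q_t$ be the pull-back of model $t$ by this motion. The density of model $t$ is (1.2) times $\prod\pi^{-1}|g_j|^2e^{-|g_j|^2}$. The logarithmic derivative of the density of $\mathbb Q_t$, including the Jacobian, is therefore
$$\iint\varkappa\,d\omega\,d\omega+\int\varkappa(z,z)\,d\omega+2\sum_j(1-|g_j|^2)\big(E_t(\chi_t(x_j))-E_t(x_*)\big).$$
Sum by parts along the two half circles from $-x_*$ to $x_*$. The partial sum of $1-|g_j|^2$ up to $y$ is $\prec\sqrt{p|y-a|}$, while $E_t'(y)\prec\theta\eta/|y-a|^2$. Hence the last term is $\prec\theta\sqrt{p\eta}$.

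The whole derivative is thus at most $p^{-\varepsilon/3}$ in modulus, w.o.p. It is always bounded by $p^C(1+\sum|g_j|^2)$. For any event $\mathcal E$ we get
$$\big|\tfrac d{dt}\mathbb Q_t(\mathcal E)\big|\le p^{-\varepsilon/3}\mathbb Q_t(\mathcal E)+O(p^{-\infty}).$$
By Gronwall's lemma, the $\mathbb Q_t$ agree up to a factor $1+O(p^{-\varepsilon/3})$ and an additive error $O(p^{-\infty})$. In particular, the bounds above can be integrated in $t$ under any of them.

**The observables.** By (A.3), $\log|F(\chi_t(z))|$ changes by $\phi(0)$ plus an error $\prec\theta$, uniformly in $z$. The same is true of $\log|Q(x)|^2+t\phi(x)$, because $Q(x)^2$ is the residue of $F$ at $x$ divided by the weight at $x$.

On the support of $\rho_{a_i}$, the flow has hyperbolic displacement $O(B^Cp^{-\varepsilon})$ and Jacobian $1+O(B^Cp^{-\varepsilon})$. It therefore changes $\rho_{a_i}$ by a deterministic measure of total variation $O(B^Cp^{-\varepsilon})$. By Lemma 1.2(i), $\mathbf Y$ changes by $\prec B^Cp^{-\varepsilon}$.

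**Quadrature.** It remains to compare model $1$ with $\mathbb P_\phi$. In both, the covariances of $(d_k)_{-p\le k\le2p}$ are $M$-point trapezoidal sums for $\int e^{2\phi}y^l\,dy$, $|l|\le3p$. In model $1$ the substitution $y=\chi_1(y')$ is made first.

The integrands are analytic and bounded by $\exp(3p\kappa+B^C)$ in a strip of width $\kappa=\eta/B^C$. Since $M=4p$, the errors are at most $p^C\exp(B^C-p\kappa)$. The exact covariance matrix is at least $e^{-2B}$ times the identity. The two Gaussian vectors can therefore be coupled to coincide w.o.p.

Then the polynomials $Q$ coincide. By (1.1) with $f=Q$, so do the first $p$ Taylor coefficients of $F$ at $0$. The two functions $F$ thus differ by at most $v\exp(-p^{\varepsilon/2})$ at all points used in $\mathbf Y$. By Lemma 1.2(i), $|F|\ge v\exp(-p^{\varepsilon/4})$ w.o.p. at each such point, and $\log|F/v|$ is tame. Hence the two vectors $\mathbf Y$ differ by less than $p^{-1}$ w.o.p. ∎

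### Proof of Lemma 3.1

Jensen's formula on $|\zeta|=1-K^{-2}/2$ and Lemma 1.2(i) give $n\prec K^2$. If $n\le K^3$, the passage from $\Phi$ to $\Phi_0$ shifts $\gamma_l$ by at most $K^{-5}l^{-1}(1-K^{-2}/2)^l$. Hence $\Xi$ is tempered w.o.p. On tempered $\Xi$, the Cameron–Martin density of this shift is $1+O(K^{-3}\log p)$, uniformly in the inner particles.

For $|\hat x_j|=1$ we have $|\hat x_j-\zeta_i|=|1-\bar\zeta_i\hat x_j|$. The inner particles therefore cancel in $|\hat w_j|e^{-\phi(x_j)}$, so $|g_j|$ is a function of $\Xi$. Apply (1.2) and change variables from $\Phi$ to $\Phi_0$. Collecting in $\mu_{\rm out}$ all factors that depend only on $\Xi$ gives (3.2). ∎

### Proof of Lemma 3.2

For $y\in\mathcal D$ put
$$\beta_y(\zeta)=\frac1{\zeta-y}+\frac{\bar y}{r_0^2-\bar y\zeta},\qquad \Upsilon_y=\Pi^\perp\left(\frac{W(\zeta)}{W(y)(\zeta-y)}-\beta_y\right).$$
If $G_y^{\mathcal D}$ is the Green function of $\mathcal D$, then $\beta_y=-2\partial G_y^{\mathcal D}$. Thus $\beta_y$ is orthogonal to $A^2(\mathcal D)$.

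Take $k=\lfloor K^{2/3}\rfloor$ equally spaced points $y_l$ on $|y|=1-1/K$. Let $\Gamma$ be the Gram matrix of the $\Upsilon_{y_l}$. We first prove that, w.o.p.,
$$\log\det\big(1+\Gamma/(2\pi\Lambda)\big)\le\log^2p.\tag{A.4}$$

Put $G_l=-\log|b_{y_l}|$. Let $c(\zeta)$ be the deterministic function with $\log|\hat m|-c=\log|m|$. Then
$$\log|\hat m(y_l)|-\operatorname{Re}\Phi(y_l)-c(y_l)=\kappa_l-\sum_{i\le n}e_iG_l(\zeta_i),$$
where $\kappa_l$ depends only on $\Xi$. The left side is $\prec1$ by Lemma 1.2(i). So is $\sum_{i\le n}G_l(\zeta_i)$, by the Poisson–Jensen formula for $F$. We may therefore restrict to tempered $\Xi$ with all $|\kappa_l|\le\Lambda/4$. Call these data *good*.

**Step 1. Auxiliary nodes.** Add the $y_l$ as nodes, and put $Y=\prod(\zeta-y_l)$. Divide the standard deviation at each old node by $|Y(\hat x_j)|$. Given $\Phi$, let the weight $w$ at $y_l$ have the measure $dA(w)/|w|^2$, restricted to $|t_l|\le\Lambda$, where
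$$t_l=\log|wY'(y_l)|-\operatorname{Re}\Phi(y_l)-c(y_l).$$
Sum over all $M+k$ degrees. The total mass is $(M+k)(4\pi\Lambda)^k$.

Apply (1.2) and the change of variables of Lemma 3.1. The same data $\Xi$ now come with $n+k$ inner particles, whose signs are unrestricted. The $|g_j|$ are the same functions of $\Xi$ as before, and $t_l=\kappa_l-\sum e_iG_l(\zeta_i)$.

For $A\subset\{1,\dots,k\}$ and $n+|A|$ variables, define
$$\Psi_A=\frac{\Delta(y_A)\,\Delta(\zeta)\prod_iW(\zeta_i)}{\prod_{l\in A}\big(W(y_l)\prod_i(\zeta_i-y_l)\big)} .$$
Up to sign, this is the determinant of the functions $W\zeta^j$, $j<n$, and $W/(W(y_l)(\zeta-y_l))$, $l\in A$, evaluated at the $\zeta_i$. Its residue in one variable at $y_l$ is $\pm\Psi_{A\setminus\{l\}}$. The value of the total mass gives
$$\int_{\rm good}Z'\,d\mu_{\rm out}\le2(M+k)(4\pi\Lambda)^k,\tag{A.5}$$
where
$$Z'=\frac1{(n+k)!}\sum_e\int_{\mathcal D^{n+k}}|\Psi_{\{1,\dots,k\}}|^2\,\mathbf 1\{\max|t_l|\le\Lambda\}.$$
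Let $Z=\frac1{n!}\int|\Psi_\emptyset|^2$. By (3.2), $\bar{\mathbb P}(d\Xi)\le2^{n+1}Z\,\mu_{\rm out}(d\Xi)$ on good data. We now bound $Z'$ from below.

**Step 2. A norm inequality.** Put $\mathcal O_l=\{G_l>\log p\}$, $\mathcal D'=\mathcal D\setminus\bigcup\mathcal O_l$, and $\varsigma=CK^{-2/3}$. Direct estimates give
$$\sum_{l'\ne l}\sup_{\mathcal O_{l'}}G_l\le\varsigma,\qquad0\le G_l-G_{y_l}^{\mathcal D}\le C/K\quad\text{on }\mathcal D.$$
By Green's identity,
$$\int_{\mathcal D}\beta_{y_l}\bar\beta_{y_{l'}}=2\pi G^{\mathcal D}_{y_l}(y_{l'})\quad(l\ne l'),\qquad \int_{\mathcal D\setminus\mathcal O_l}|\beta_{y_l}|^2=2\pi\log p+O(1/K).$$
The discs $\mathcal O_l$ have radius $O(1/(pK))$. Removing them changes each of these inner products by $O(k/p)$, and likewise those involving unit vectors of $A^2(\mathcal D)$. Hence, for $f\in A^2(\mathcal D)$,
$$\Big\|f+\sum c_l\beta_{y_l}\Big\|^2_{\mathcal D'}\ge(1-p^{-1/2})\|f\|^2_{\mathcal D}+(2\pi\log p-C\varsigma)\sum|c_l|^2.\tag{A.6}$$
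Modulo $\mathcal H$, the singular columns of $\Psi_A$ equal $\beta_{y_l}+\Upsilon_{y_l}$. By Andréief's identity and (A.6),
$$\frac1{(n+|A|)!}\int_{(\mathcal D')^{n+|A|}}|\Psi_A|^2\ge\tfrac12Z\det\big(2\pi\log p-C\varsigma+\Gamma_A\big),\tag{A.7}$$
where $\Gamma_A$ is the principal submatrix indexed by $A$.

**Step 3. The free particles.** Distribute $n+|A|$ particles in $\mathcal D'$ with density proportional to $|\Psi_A|^2$, and give them independent fair signs. Put $X_l=\kappa_l-\sum e_iG_l(\zeta_i)$. We claim that $\max|X_l|\le\Lambda/2$ with probability at least $1/2$.

By (A.6), their intensity is at most
$$2\mathsf k_{\mathcal D}+\sum_l|\beta_{y_l}|^2=\mathsf k_{\mathcal D}\Big(2+4\pi\sum_l\sinh^2G^{\mathcal D}_{y_l}\Big)\le C\,\mathsf k_{\mathcal D}\max_le^{2G_l}.$$
The last inequality uses the hyperbolic separation of the $y_l$. Since $\int(G_y^{\mathcal D})^2\mathsf k_{\mathcal D}$ is a finite constant, it follows that
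$$\mathbb E\sum_iG_l(\zeta_i)^2\le C\log^3p+C(n+k)/K^2\le C\Lambda .$$
Apply (3.3) to $G_l^2/\log^2p\le1$. It gives $\sum_iG_l(\zeta_i)^2\le C'\Lambda$ w.o.p. Hoeffding's inequality for the signs proves the claim.

**Step 4. The bound particles.** In $Z'$, keep only configurations with no particle in $\mathcal O_l$ for $l\in A$ and exactly one for $l\notin A$. Require the remaining particles to satisfy $\max|X_l|\le\Lambda/2$. Require the particle in $\mathcal O_l$, of sign $e$, to satisfy
$$\log p<G_l\le\Lambda+eX_l-\varsigma .$$
These conditions imply $\max|t_l|\le\Lambda$.

In the coordinate $u=b_{y_l}(\zeta)$, the integrand is $|f(u)|^2dA(u)/|u|^2$, with $f$ holomorphic and $f(0)$ the residue. Circular means of $|f|^2$ are at least $|f(0)|^2$. After summation over its sign, each bound particle thus contributes at least the factor $4\pi(\Lambda-\varsigma-\log p)$. The term $X_l$ has cancelled.

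Combine this with (A.7) and Step 3, and sum over $A$ by the principal minor expansion. Since $k\varsigma=O(1)$,
$$Z'\ge\tfrac14\,2^{n+k}Z\det(2\pi\Lambda-C\varsigma+\Gamma)\ge c\,2^nZ\,(4\pi\Lambda)^k\det\big(1+\Gamma/(2\pi\Lambda)\big).$$
By (A.5), $\bar{\mathbb E}[\det(1+\Gamma/(2\pi\Lambda));\text{good}]\le Cp$. Markov's inequality gives (A.4).

**Step 5. Monomials.** We have
$$\Upsilon_y=E_y-\sum_{l\ge0}\bar y^{\,l+1}r_0^{-2l-2}\,\Pi^\perp\zeta^l,\qquad E_y=\Pi^\perp\frac{W(\zeta)-W(y)}{W(y)(\zeta-y)} .$$
The vector $E_y$ is holomorphic in $y\in\mathcal D$. By (3.1), it is unchanged when $W$ is replaced by $F/(1+\bar a\zeta)$. Hence, w.o.p., $\|E_y\|\le p^Cv/|F(b_a^{-1}(y))|$ for $|y|\le1-1/(4K)$. Subharmonicity of $\log\|E_y\|$, and Lemma 1.2(i) averaged over $O(K)$ discs, give $\log^+\|E_y\|\prec1$ uniformly on $|y|=1-1/(2K)$.

Take $q=\lceil K^{1/2}\rceil$ rotations of the set $\{y_l\}$, forming $kq$ equally spaced points. By (A.4) and Fischer's inequality, their full Gram matrix satisfies (A.4) with $q\log^2p$ on the right. Summing over these points, for $l\le K$,
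$$(kq)^{-1/2}\sum_y(y/|y|)^{l+1}\Upsilon_y=-a_l\,\Pi^\perp\mathsf e_l+O(e^{-cK^{1/6}}),\qquad a_l\ge c\sqrt{kq/K}\ge1 .$$
The Gram matrix of these sums is a compression of the full one. The Gram matrix $\Gamma_0$ of the $\Pi^\perp\mathsf e_l$ therefore satisfies
$$\log\det(1+\Gamma_0/(2\pi\Lambda))\le2q\log^2p.$$
Since $0\le\Gamma_0\le1$, its trace is at most $C\Lambda q\log^2p\le K^{3/5}$. ∎

### Proof of Lemma 3.3

The upper bound follows from $\mathsf k\le\mathsf k_{\mathcal D}$. For the lower bound fix $|u|\le1-\lambda$ and put $g=(1-\bar u\zeta)^{-2}$. We need an element of $H\mathcal H$ for which $|f(u)|/\|f\|$ is at least $(1-O(\lambda))|g(u)|/\|g\|_{\mathbb D}$. The events used below do not depend on $u$.

**Approximation of $\zeta^lg$.** Let $d=\lceil s_*\rceil$, $H_1=H\prod(1-\bar c_i\zeta)^d$ and $\mathcal H_1=W\mathcal P_{n-\nu d}$. Then $H_1$ is bounded and $H_1\mathcal H_1\subset H\mathcal H$. For $\mathcal H_1$, the sum in Lemma 3.2 is larger by at most $\nu d$.

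Put $t(\zeta)=g(\zeta)/H_1((1-\lambda^{20})\zeta)$. Its Taylor coefficients have $\ell^1$ norm at most $\lambda^{-C}$, and their tail beyond $K/2$ is negligible. On every circle $|\zeta|=r<1$, the function $H_1t-g$ has $L^2$ norm $O(\lambda^8)$.

Averaging over $l\in[K/4,K/2]$, we find $l$ with $\operatorname{dist}(\zeta^lt,\mathcal H_1)\le\lambda^{-C}K^{-1/5}K^{-1/2}$. If $C_*$ is large, there is therefore $f\in H\mathcal H$ with
$$\|f-\zeta^lg\|_{\mathcal D}\le C\lambda^8K^{-1/2}.$$

**Removal of the zeros.** By (3.1), the function
$$f_0=p^{-C}\frac{HF}{v\,(1+\bar a\zeta)(\zeta-\zeta_1)}$$
belongs to $H\mathcal H$. By Lemma 1.2(i), for a suitable $C$, w.o.p. $|f_0|\le K^{-1/2}$ and $\log|f_0|\ge\log|F/v|-C'\log p$ on $\mathcal D$. We can thus choose $r\in[1-2/K,1-1/K]$ with
$$\|f-\zeta^lg\|_{L^2(r\mathbb T)}\le C\lambda^8,\qquad\|\log|f_0|\|_{L^2(r\mathbb T)}\le1/\lambda .$$

Let $\omega_u$ be harmonic measure on $r\mathbb T$ from $u$. Its density is $O(1/\lambda)$. By Jensen's formula in $\theta$, some $f_1=f+\lambda^8e^{i\theta}f_0$ satisfies
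$$\int\log|f_1|\,d\omega_u\ge\int\log\max(|f|,\lambda^8|f_0|)\,d\omega_u\ge\log|r^lg(u)|-C\lambda^2 .$$
For the last inequality, note that $|r^lg|\ge c$, and that $|f-\zeta^lg|\le\lambda^4$ off a set of measure $O(\lambda^8)$. On that set use $f_0$ and Cauchy–Schwarz.

Divide $f_1$ by the Blaschke product of its zeros in $r\mathbb D$, and call the result $f_2$. This reflects zeros of the polynomial factor across $r\mathbb T$, so $f_2\in H\mathcal H$. Moreover $|f_2(u)|\ge(1-C\lambda^2)r^l|g(u)|$.

Outside $r\mathbb D$ we have $|f_2|\le|f_1|$, which contributes $O(\lambda^{-2}K^{-1/2})$ to the norm. Inside, $|f_2|/|r^lg|$ is at most $1$ plus the Poisson integral of $C|f_1-\zeta^lg|$. Hence $\|f_2\|_{\mathcal D}\le r^l\|g\|_{\mathbb D}+O(\lambda^6)$, as required. ∎

### Proof of Theorem 4.1

Let $Y=\sum s_iI(a_i)$ with $\sum s_i=0$. We also allow one index with $s_i>0$ for which $a_i=x$ is a node and $I(a_i)$ is replaced by $J(x)$. We claim that, for every deep $a$,
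$$\frac{\mathbb E[e^Y\dot I]}{\mathbb E\,e^Y}=\operatorname{Re}\Big[u\Big(\bar a+\frac12\sum_is_i\overline{b_a(a_i)}\Big)\Big]+O(p^{-c}).\tag{A.8}$$

Take $K$ as in Lemma 3.3. The constraint on $B=K^{13}$ holds when $\delta$ is small. By Lemma 1.2, $\mathbb E_\phi e^{2Y}\le p^C$ for all colours. By Jensen's inequality, $\mathbb E_0e^Y\ge p^{-C}$. Here $J(x)-\log v$ is tame by rotation invariance.

Events of probability $O(p^{-\infty})$ can therefore be discarded. Integrate Lemma 2.1 over the level sets of $e^Y$ and of $e^Y(\dot I+p^\tau)$, with $\tau$ small. This reduces (A.8) to the same identity under $\bar{\mathbb P}$. We may condition on a tempered $\Xi$ for which Lemma 3.3 holds with $c_i=b_a(a_i)$. Since $\dot I\prec1$, the error factor in (3.2) can also be dropped.

The mean value property gives, for a deep $a_i$,
$$\int\log|\zeta'-\zeta|\,d\rho_{c_i}(\zeta')=\log|1-\bar c_i\zeta|+\int\log\max(|\zeta'|,|b_{c_i}(\zeta)|)\,d\rho_0(\zeta').$$
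The last term is $O(\lambda)$. For a node, $J(x)-\log|\operatorname{Res}_xF|$ is a function of $\Xi$. The constant in (3.1) cancels from $Y$.

After tilting by $e^Y$, the inner particles thus form the determinantal process of $H\mathcal H$ for a measure $d\mu=(1+O(\lambda))\,dA$. Its kernel $\mathsf k$ still satisfies Lemma 3.3. By (1.5) and (3.1),
$$\dot I=\operatorname{Re}\Big[u\Big(\bar a+\frac{W'}W(0)-\sum_{j\le n}\frac1{\zeta_j}\Big)\Big]+\sum_{j\le n}\dot{\mathfrak g}(\zeta_j).$$
The function $\dot{\mathfrak g}$ is odd, supported in $|\zeta|\le1-\lambda$, and bounded by $(1-|\zeta|^2)/|\zeta|$. The last sum therefore has mean $O(\lambda\log p)$.

Put $f_*=\mathsf k(\cdot,0)/\mathsf k(0,0)$. Then $f_*(0)=1$ and $\|f_*\|^2=\pi+O(\lambda)$, so $\|f_*-1\|=O(\sqrt\lambda)$. The operator $f\mapsto(f-f(0)f_*)/\zeta$ maps $H\mathcal H$ to itself. Compute its trace in the basis $HW\zeta^j$ and in an orthonormal basis. This gives
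$$\frac{(HW)'}{HW}(0)-f_*'(0)=\mathbb E\sum_j\frac1{\zeta_j}-\mathsf k(0,0)\int\frac{|f_*|^2}{\zeta}\,d\mu .$$
Both terms containing $f_*$ are $O(\sqrt\lambda)$. Since $H(0)=1$ and $H'(0)=-\frac12\sum s_i\bar c_i$, this proves (A.8).

For (i), the logarithm of the Gaussian expectation is
$$-\frac12\sum_is_i\log(1-|a_i|^2)-\frac14\sum_{i,j}s_is_j\log|1-a_i\bar a_j| .$$
The double sum is Möbius invariant because $\sum s_i=0$. When $a_1=a$ moves along $b_a^{-1}(tu)$, the derivative of this expression is therefore $s_1$ times the main term of (A.8). Move the points radially to $0$, one at a time. The paths have hyperbolic length $O(\log p)$, and at the end both expectations equal $1$. This proves (i).

For (ii), put $\mathcal M(r)=\mathbb E\,e^{s(J(x)-I(rx))}$. Equation (A.8) gives
$$(1-r^2)\,\tfrac d{dr}\log\mathcal M(r)=-s(r+s/2)+O(p^{-c}).$$
Hence $\mathcal M(0)\le Cp^{s/2+s^2/4}\mathcal M(r)$ for $r=1-p^{-1+\varepsilon}$. The mean of $\log|z-x|$ under $\rho_{rx}$ is $\log(1-r)$. Jensen's inequality and (1.4) then give $\mathcal M(r)\le C_s(p(1-r))^s$ for $s<2$. ∎

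### Proof of Lemma 5.1

For the first assertion we may take $\varepsilon$ and $\delta$ much smaller than $\tau$.

**The signs are balanced.** Work under $\bar{\mathbb P}$ at a deep point $a$, and let $j$ be the number of inner minus signs. By (3.2), the density of $\Xi$ contains the factor $\binom nj$. For degrees $p\pm1$ this factor becomes $\binom n{j\pm1}$, and those laws also have total mass one. Now
$$\frac{\binom n{j+1}+\binom n{j-1}}{\binom nj}+2=\frac{4(n+1)}{(n+2)(1-y^2)},\qquad y=\frac{n-2j}{n+2}.$$
On tempered data, the expectation of the left side is at most $4+O(K^{-2})$. Since $n\ge K/2$ w.o.p., we get $\bar{\mathbb E}\,y^2=O(1/K)$. The mean inner sign is thus $O(K^{-1/4})$ w.h.p.

**Bounds on $N$ and $T$.** Use (3.3) with $\mathsf k\le\mathsf k_{\mathcal D}$. Given a tempered $\Xi$, the mean of $e^{N(a)}$ is at most $\lambda^{-C}$. The exponentials of
$$\sum_{|\zeta_i|<1/2}\mathfrak g(\zeta_i)\qquad\text{and}\qquad\sum_{|\zeta_i|\ge1/2}\mathfrak g(\zeta_i)^2$$
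have bounded means.

Uniformly arranged signs are independent signs, with the same mean, conditioned on an event of probability at least $1/(n+1)$. Hoeffding's inequality therefore applies to the particles with $|\zeta_i|\ge1/2$. For every fixed $\tau'>0$ we obtain, w.h.p.,
$$N(a)\le C\delta\log p,\qquad|T(a)|\le\tau'\log p .$$
Lemma 2.1 transfers both bounds to the white model.

**The size of $m$.** Run an auxiliary Markov chain from a deep point $z$ with transition law $a\mapsto\rho_a$. Stop it at its first point that is not deep. The function $-\log(1-|a|^2)$ has drift at least $\log(1/(4\lambda))$ and stays below $\log p$. The expected number of steps is thus $O(1/\delta)$.

Let $\mu_1$ be the exit law and $\mu_2$ the occupation measure. Optional stopping gives
$$\log|m(z)|=\int\log|m|\,d\mu_1-\int T\,d\mu_2 .$$
Lemma 1.3 applies on the support of $\mu_1$. Averaging, with $\tau'\ll\delta\tau$, proves the claim on $m$ in the disc.

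**The size of $F$ and $Q$.** By Theorem 4.1(i), Chernoff's bound and the bound on $N$, w.h.p.
$$\log|F(z)/F(0)|=-\tfrac12\log(1-|z|)+O(\varepsilon\log p).$$
Use this at depth $p^{-1+\varepsilon}$, together with Lemma 1.3. It gives $\log|Q(y)|^2=\log|F(0)|+O(\varepsilon\log p)$ w.h.p., for $y\in\mathbb T$ with $\mathfrak d(y)\ge1/(Lp)$. Averaging gives the same estimate for $\log\mathfrak M^2=\int\log|Q|^2dy$. This proves the claim on $F$ in the disc and, by rotation invariance, the claim on $Q$.

Finally, the nodes $1/x_j$ and weights $w_jx_j^{2p-1}$ form another white model. In it $m$, $F$ and $\mathfrak M$ become
$$-z^{-2p-1}m(1/z),\qquad-\frac{F(1/z)}{zQ(0)^2},\qquad\frac{\mathfrak M}{|Q(0)|}.\tag{A.9}$$
This gives the claims outside the disc. ∎

### Proof of Lemma 5.2

Put $\ell(y)=\log|Q(y)|^2-I(ry)$, which is tame. The polynomial $S$ has no zeros in $\mathbb D$ and $S(0)=1$. Hence the difference to be estimated is $\int(\mathsf P_z-1)\ell\,dy$.

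Let $\eta=p^{-1+\alpha}$ and fix a node $x$. Resample all weights at distance more than $2\eta$ from $x$, and mark the new model by a tilde. The function $\mathcal W=R\tilde Q-\tilde RQ$ is holomorphic within distance $2\eta$ of $x$, since its residues there cancel. Also
$$|\mathcal W|^2\le2|F\tilde F|\,\big(|m/\tilde m|+|\tilde m/m|\big).$$

Fix $u\in\mathcal R(x)$. Bound $\log|\mathcal W(u)|$ by its harmonic average on the circle of radius $\eta$ about $x$. Lemma 5.1 applies on all but a polynomially small part of this circle. Averaging gives $|\mathcal W(u)|\le L\,\mathfrak M\tilde{\mathfrak M}\eta^{-1/2}$ w.h.p.

By Lemmas 1.3 and 5.1, $|Q\tilde Q|(u)\ge L^{-C}\mathfrak M\tilde{\mathfrak M}$ w.h.p. Therefore
$$|m(u)-\tilde m(u)|\le L^Cp^{1/2-\alpha/2}\qquad\text{w.h.p.}\tag{A.10}$$

Regard $m(u)$ as a Möbius function $f$ of the weight at $x$, and take three independent values $t_1,t_2,t_3$ of that weight. Divided differences of a Möbius function satisfy
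$$f[t_i,t_j]^2=f'(t_i)f'(t_j),\qquad f'(t_1)=\frac{f[t_1,t_2]\,f[t_1,t_3]}{f[t_2,t_3]} .$$
By (1.3) and Lemma 1.3, $|f'(t_i)|\ge L^{-C}p$ w.h.p. Hence $|f(t_i)-f(t_j)|\ge L^{-C}p^{1/2}$ w.h.p.

Apply (A.10) at the three values, with $\varepsilon\ll\alpha$. It follows that w.h.p. both $m(u)$ and $Q(x)^2/Q(u)^2$ change under resampling by a factor $1+O(p^{-\alpha/4})$.

Now let $y\in\mathbb T$ have $x$ as its nearest node, with $\mathfrak d(y)\ge1/(Lp)$. The support of $\rho_{ry}$ lies in $\mathcal R(x)$, and
$$\ell(y)=\int\big(\log|Q(y)/Q(u)|^2-\log|m(u)|\big)\,d\rho_{ry}(u).$$
By tameness, $\|\ell(y)-\tilde\ell(y)\|_{L^2}=O(p^{-c})$. Thus $\ell(y)$ is within $O(p^{-c})$ in $L^2$ of its conditional mean given the nearby weights. By independence, $\operatorname{Cov}(\ell(y),\ell(y'))=O(p^{-c})$ for two such points with $|y-y'|\ge5\eta$.

The excluded pairs have polynomially small mass under $\mathsf P_z\otimes\mathsf P_z$. Hence $\int\mathsf P_z\ell\,dy$ has variance $O(p^{-c})$, and this includes $z=0$. The function $\mathbb E\ell$ has period $2\pi/M$, so $\int(\mathsf P_z-1)\mathbb E\ell\,dy=O(p^{-c})$. This proves the lemma for $q=2$. Interpolation with tameness gives every $q$. ∎

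### Proof of Theorem 6.1

We may assume $\alpha<1$. For deep points $a_1,\dots,a_\nu$, consider the joint Laplace transforms of $(I(a_i)-I(0))/\log p$ and of $\mathcal X(a_i)/\log p$. By Theorem 4.1(i), they are bounded on the complex unit polydisc and differ by $O(p^{-c})$ at its real points.

Apply the two-constants theorem in each variable, and then Cauchy's estimate. Each fixed Taylor coefficient of the difference is polynomially small. Hence the mixed moments of $I(a_i)-I(0)$ and of $\mathcal X(a_i)$ differ by $O(p^{-c'})$.

Take $a_i=ry_i$ and integrate against $\prod(\mathsf P_{z_i}(y_i)-1)$. By Lemma 5.2, with $\alpha/2$ in place of $\alpha$, the moments of $\log|S(z_i)|^2$ agree with those of $\operatorname{Re}X(rz_i)$ up to a polynomially small error. Finally,
$$\|X(rz)-X(z)\|_{L^2}\le C\frac{1-r}{1-|z|}=O(p^{\varepsilon-\alpha}).\qquad∎$$

### Proof of Theorem 6.3

By Lemma 5.1, $\mathfrak M^2=|Q(0)|^2|m(0)|\,p^{o(1)}=|Q(0)|^2p^{1/2+o(1)}$. By (A.9), $\mathfrak M/|Q(0)|$ has the same law as $\mathfrak M$. This proves the limit for $\mathfrak M$. The same lemma gives $I(0)=\log\mathfrak M^2+O(\varepsilon\log p)$ w.h.p.

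Fix $0<s<2$. Subharmonicity on discs of radius $1/M$ gives $M^{-1}\sum|Q(x_j)|^{2s}\le C\int|Q|^{2s}$. From (1.6), with $D$ large, we get w.o.p.
$$\int|Q|^{2s}dy\le\frac{L^C}M\sum_j|Q(x_j)|^{2s},\qquad\int e^{sI(ry)}dy\le L^Cp^{s/2}\int|Q|^{2s}dy,\tag{A.11}$$
where $r=1-p^{-1+\varepsilon}$. The first inequality and Theorem 4.1(ii) give $\int|S|^{2s}\le p^{s^2/4+C\varepsilon}$ w.h.p.

**The lower bound.** Put $\tilde I(a)=I(a)+\frac12\log(1-|a|^2)$, $t_0=\varepsilon\log p$ and $t_1=(1-\varepsilon)\log p$. For $t_0\le t\le t_1$ let
$$Y_y(t)=\tilde I((1-e^{-t})y)-\tilde I((1-e^{-t_0})y).$$
By Theorem 4.1(i), exponential moments can be computed with $\operatorname{Re}X$ in place of $\tilde I$. Its covariance at $(1-e^{-t})y$ and $(1-e^{-t'})y'$ is $\frac12\min(t,t',u)+O(1)$, where $u=-\log|y-y'|$.

Fix $\tau\ll\varepsilon$ and a grid in $[t_0,t_1]$ that starts at $t_0$ and has mesh $\tau\log p$. Let $\mathcal G_y$ be the event that
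$$Y_y(t)\le\tfrac s2(t-t_0)+\tau\log p\ \text{ on the grid},\qquad\tilde I((1-e^{-t_0})y)-\tilde I(0)\ge-\tau\log p .$$
Under the law tilted by $e^{sY_y(t_1)}$, Chernoff's bound shows that $\mathcal G_y$ has probability $1-o(1)$. Let $\mathfrak m\asymp e^{s^2(t_1-t_0)/4}$ be the Gaussian value of $\mathbb E\,e^{sY_y(t_1)}$, and put
$$\mathcal Z=\mathfrak m^{-1}\int e^{sY_y(t_1)}\mathbf 1_{\mathcal G_y}\,dy .$$
Then $\mathbb E\mathcal Z\to1$. We split $\mathbb E\mathcal Z^2$ according to $u$.

* If $u\le t_0/2$, the Gaussian covariance of $Y_y(t_1)$ and $Y_{y'}(t_1)$ is $O(p^{-\varepsilon/2})$. These pairs contribute at most $1+o(1)$.
* If $t_0/2<u\le t_0$, that covariance is bounded. These pairs contribute $O(p^{-\varepsilon/2})$.
* If $u>t_0$, let $t$ be the last grid point below $\min(u,t_1)$. Bound $\mathbf 1_{\mathcal G_y}$ by $\exp(-s[Y_y(t)-\frac s2(t-t_0)-\tau\log p])$. The normalized expectation is then at most $p^{C\tau}e^{s^2(u-t_0)/4}$. Since $s<2$, integration against $e^{-u}du$ gives $O(p^{C\tau-\varepsilon})$.

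Thus $\mathcal Z\to1$ in probability. Consequently $\int e^{s(I(ry)-I(0))}dy\ge p^{s/2+s^2/4-C\varepsilon}$ with probability tending to one. The second inequality in (A.11) completes the case $s<2$, since $\varepsilon$ is arbitrary.

**The maximum and $s\ge2$.** For $0<s'<s$, Bernstein's inequality and a trivial estimate give
$$\|S\|_\infty^{2s}\le C_sp\int|S|^{2s},\qquad\int|S|^{2s}\le\|S\|_\infty^{2(s-s')}\int|S|^{2s'}.$$
Taking $s'<s<2$ close to $2$ yields $\|S\|_\infty^2=p^{1+o(1)}$. The same two inequalities then give the exponent $s-1$ for $s\ge2$.

Finally, adding a square-summable signal multiplies the law of the data by a likelihood ratio whose second moment is bounded uniformly in $p$. Limits in probability are therefore unchanged. ∎

## References

1. M. Aizenman, S. Molchanov, *Localization at large disorder and at extreme energies*, Comm. Math. Phys. 157 (1993).
2. L.-P. Arguin, D. Belius, P. Bourgade, *Maximum of the characteristic polynomial of random unitary matrices*, Comm. Math. Phys. 349 (2017).
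3. P. Barone, *On the distribution of poles of Padé approximants to the Z-transform of complex Gaussian white noise*, J. Approx. Theory 132 (2005).
4. P. Barone, *Kernel density estimation via diffusion and the complex exponentials approximation problem*, arXiv:1206.0963.
5. P. Barone, *On the universality of the distribution of the generalized eigenvalues of a pencil of Hankel random matrices*, arXiv:1209.6543.
6. D. Bessis, L. Perotti, *Universal analytic properties of noise: introducing the J-matrix formalism*, J. Phys. A 42 (2009), 365202.
7. E. Bogomolny, O. Giraud, *Statistical properties of structured random matrices*, arXiv:2012.14322.
8. R. Butez, D. García-Zelada, A. Nishry, A. Wennman, *Universality for outliers in weakly confined Coulomb-type systems*, arXiv preprint (2021).
9. R. Chhaibi, T. Madaule, J. Najnudel, *On the maximum of the CβE field*, Duke Math. J. 167 (2018).
10. P. Deift, A. Its, I. Krasovsky, *On the asymptotics of a Toeplitz determinant with singularities*, MSRI Publ. 65 (2014).
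11. S. Dostoglou, P. Valettas, *On the clustering of Padé zeros and poles of random power series*, arXiv:2401.11532.
12. Y. Fyodorov, G. Hiary, J. Keating, *Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function*, Phys. Rev. Lett. 108 (2012).
13. J. Gilewicz, M. Pindor, *Padé approximants and noise: a case of geometric series*, J. Comput. Appl. Math. 87 (1997).
14. J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Determinantal processes and independence*, Probab. Surv. 3 (2006).
15. T. Jiang, S. Matsumoto, *Moments of traces of circular beta-ensembles*, Ann. Probab. 43 (2015).
16. K. Johansson, *On fluctuations of eigenvalues of random Hermitian matrices*, Duke Math. J. 91 (1998).
17. N. Kistler, *Derrida's random energy models*, Lecture Notes in Math. 2143, Springer (2015).
18. G. Lambert, *Mesoscopic central limit theorem for the circular β-ensembles and applications*, Electron. J. Probab. 26 (2021).
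19. T. Leblé, S. Serfaty, *Fluctuations of two dimensional Coulomb gases*, Geom. Funct. Anal. 28 (2018).
20. Y. Peres, B. Virág, *Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process*, Acta Math. 194 (2005).
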